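# Characterizing the Value of the Shadow Dataset in Membership Attacks on Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership attacker may hold a *shadow dataset*: records whose membership it already knows. Privacy analyses of Stochastic Gradient Langevin Dynamics (SGLD) and posterior sampling usually give the attacker every record except the target. We ask how much this knowledge is worth.

Suppose that each of $n$ candidate records is used for training with probability $1/2$, and that the loss lies in $[0,B]$. We prove that knowing $k$ memberships multiplies the mean-square leakage of a posterior sample by at most $K(B)\,n/(n-k)$, where $K(B)=1+O(\sqrt B+B^2)$. The bound holds for every model, prior and pool of records, with no logarithmic factor and no additive error. A one-parameter model attains the factor $n/(n-k)$ asymptotically, so the leading constant is sharp as $B\to0$. For each fixed $B$, we obtain the worst-case value of a shadow dataset of every size up to constant factors. The theorem extends to private learners whose likelihood is log-concave in the record weights, but it fails for general differentially private learners.

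## 1 Introduction

SGLD (Welling and Teh 2011) is a standard way to draw approximate samples from a Bayesian posterior. Wu et al. (2019) studied its resistance to membership attacks (Shokri et al. 2017). Their membership privacy leakage (Mpl) loss depends on a target record, the released model and a shadow dataset. Assuming a bounded log-likelihood, they analyze the case in which the shadow dataset contains all training records but one.

This leaves the role of the shadow dataset unexplained. Suppose that a model reveals little to the best attacker who knows no memberships. *Can it reveal much more to an attacker who knows half of them, or 99% of them?*

For general learners it can, even under differential privacy. Section 4 gives a private learner that leaks nothing about any single record until one other membership is disclosed. We show that posterior sampling with a bounded loss never behaves this way.

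Let $J_k$ be the fraction of the variance of a membership bit that the optimal attacker explains when it knows $k$ other bits. Then $(n-k)J_k$ is the total leakage about the bits that remain unknown. Our main inequality is

$$(n-k)\,J_k\;\le\;K(B)\;nJ_0 .$$

A shadow dataset can therefore concentrate the leakage on fewer records, but it raises the total by at most a constant factor.

Our contributions are as follows.

- We prove this inequality for every $B$, with no assumption on the dimension or on convexity of the loss in the parameter. The constant tends to $1$ as $B\to0$.
- We show that, for fixed $B$, the worst-case order of $J_k$ is $\min\{\frac{n}{n-k}J_0,\sqrt{J_0}\}$.
- We show that neither the bound on the loss nor log-concavity in the record weights can be dropped.

Section 2 reviews earlier work, Section 3 proves the main theorem, and Section 4 tests it on explicit models. The lemmas are proved in the appendix.

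## 2 Related Work

**Posterior Sampling and SGLD.** With a bounded loss, a posterior sample is an instance of the exponential mechanism and is differentially private (McSherry and Talwar 2007; Wang, Fienberg, and Smola 2015). Zhou and Liu (2026) give a recent treatment through Rényi divergences. Heller and Fetaya (2021) show that SGLD need not inherit the privacy of the posterior before it converges. All of these results concern the fully informed attacker.

**Membership Attacks with Partial Knowledge.** Sablayrolles et al. (2019) derived the Bayes-optimal attack on which Wu et al. build. Bhaskar et al. (2011) and Bassily et al. (2013) defined privacy against attackers who are uncertain about the other records. Swanberg et al. (2025) bound the success of many attackers in terms of the privacy parameters and a prior success rate.

Two papers are closest to ours. Lowy et al. (2024) compare uninformed and fully informed attackers on a known pool. They give a formula for the exponential mechanism and find large gaps numerically. Keinan, Shenfeld, and Ligett (2025) study the same gap, under the name *interference*, as an obstacle to one-run auditing (Steinke, Nasr, and Jagielski 2023). Both show that ignorance can protect records. We bound how fast this protection can disappear.

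**Information and Convexity.** Information about independent records is superadditive, a fact behind individual-sample generalization bounds (Bu, Zou, and Veeravalli 2020). We need an inequality in the opposite direction. The best one we know from published work follows from the identity of Aminian et al. (2021) between generalization error and symmetrized KL information. It gives $J_k\le\frac B4\sqrt{J_0}$ (Property 1). When $J_0=1/n$ and 99% of the memberships are known, that bound is $O(n^{-1/2})$ and ours is $O(n^{-1})$.

The idea that first moments control a linear decision rule goes back to Chow (1961). Our coupling is modeled on the stochastic-control proofs of Borell (2000) and Lehec (2013). The use of two contraction scales was suggested by the Gaussian B-theorem (Cordero-Erausquin, Fradelizi, and Maurey 2004). The proofs below do not invoke these results.

## 3 Theoretical Analysis

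### 3.1 Notation and Setting

Fix a public pool $z_1,\dots,z_n$. The membership bits $m_i$ are independent fair coins, as in one-run auditing, and we put $X_i=2m_i-1$. The loss $l(z,\theta)\in[0,B]$ may be a negative log-likelihood or a tempered one. The letter $C$ denotes an absolute constant whose value may change between occurrences.

**Posterior Sampling.** For $y\in[-1,1]^n$, define the following density with respect to the prior $\pi$:

$$f(\theta\mid y)=\frac{\exp\big(-\sum_i\frac{1+y_i}{2}\,l(z_i,\theta)\big)}{\int\exp\big(-\sum_i\frac{1+y_i}{2}\,l(z_i,\theta')\big)\,\pi(d\theta')}. \tag{1}$$

The learner releases $\theta\sim f(\cdot\mid X)$, the distribution that SGLD targets. Fractional values of $y$ appear only in the analysis.

**Membership Attack.** The attacker knows the pool, the learner and $\theta$. It also knows $X_S$ for a uniformly random set $S$ of $k<n$ indices. The target $i$ is uniform outside $S$. The optimal attack computes

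$$U=\mathbb E[X_i\mid\theta,X_S]=2P(m_i=1\mid\theta,X_S)-1 .$$

### 3.2 Analytical Framework

We measure leakage by $J_k=\mathbb E\,U^2$. The Mpl loss of Wu et al. is $\max(U/2,0)$ in this setting. Since $\mathbb EU=0$,

$$J_k/4\le\mathbb E\,\mathrm{Mpl}\le\sqrt{J_k}/4 .$$

The relative entropy of a sign with mean $u$ from a fair sign lies between $u^2/2$ and $u^2\log2$. Hence the average of $I(X_i;\theta\mid X_S)$ lies between $J_k/2$ and $J_k\log 2$.

To treat all $k$ together, relabel the records in a uniformly random order. Let $\omega$ denote $\theta$ together with this order, and set

$$\mathcal F_j=\sigma(\omega,X_1,\dots,X_j),\qquad a_j=\mathbb E[X_j\mid\mathcal F_0],\qquad u_j=\mathbb E[X_j\mid\mathcal F_{j-1}].$$

Then

$$\mathbb Ea_j^2=J_0,\qquad \mathbb Eu_j^2=J_{j-1},\qquad \mathbb E\big(\mathbb E[u_j\mid\mathcal F_k]\big)^2=J_k\quad(j>k). \tag{2}$$

In particular, $J_k$ is nondecreasing in $k$.

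### 3.3 Uniform Bound for the Value of the Shadow Dataset

We use only the following property of the learner.

**Assumption 1.** *The output has density $f(\cdot\mid X)$, where $f(\cdot\mid y)$, $y\in[-1,1]^n$, are positive probability densities with respect to a common measure. For each $\theta$, the function $y\mapsto\log f(\theta\mid y)$ is concave and $(B/2)$-Lipschitz in the $\ell_1$ norm.*

The posterior (1) satisfies this assumption. Its log-normalizer is convex in $y$, and $\partial_i\log f$ is half the difference between the posterior mean of $l(z_i,\cdot)$ and $l(z_i,\theta)$. By Bayes' rule, the assumption implies $|u_j|\le\tanh(B/2)\le B/2$.

**Theorem 1 (Value of the shadow dataset).** *Under Assumption 1, for all $0\le k<n$,*

$$J_k\le K(B)\,\frac{n}{n-k}\,J_0,\qquad K(B)=1+C\big(\sqrt B+B^2\big).$$

The idea is that, by concavity, a conditional average of $X$ explains $\theta$ at least as well as $X$ does. It must therefore carry at least as much information about $\theta$. If the first $k$ bits helped too much in predicting the others, blurring them would produce an average that carries less information.

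We construct such averages with an auxiliary sequence $g_1,\dots,g_n$, which we call a *probe*. Fix $\gamma\in(0,1/2]$ and numbers $\rho_j\in(0,1]$. Given $\omega$, generate $g_1,X_1,g_2,X_2,\dots$ in turn, regarding $u_j$ as a fixed function of $(\omega,X_1,\dots,X_{j-1})$. Write

$$\mathcal G_j=\sigma(\omega,g_1,\dots,g_j),\qquad v_j=\mathbb E[1-u_j^2\mid\mathcal G_{j-1}].$$

Step $j$ has three parts.

1. Choose $\mathcal G_{j-1}$-measurable $t_j$ and $w_j$ with $t_j^2\le\gamma/8$ and $\max(v_j,1-\gamma/8)\le w_j\le1$.
2. Given the whole past, draw $g_j$ from the law on $\{0,\pm(1-\gamma)^{-1/2}\}$ with mean $t_j$ and variance $w_j$. The appendix shows that this law exists.
3. Draw the sign $X_j$ with conditional mean
$$u_j+\rho_j\,\frac{1-u_j^2}{w_j}\,(g_j-t_j). \tag{3}$$

The probe is *admissible* if (3) always lies in $[-1,1]$. We need three lemmas.

**Lemma 1 (Blurring).** *Under an admissible probe, $(\omega,X)$ has its original law, and for $i\ge j$,*

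$$\mathbb E[X_j\mid\mathcal G_i]=\mathbb E[u_j\mid\mathcal G_{j-1}]+\rho_j\frac{v_j}{w_j}(g_j-t_j). \tag{4}$$

*Moreover, every bounded $F=F(\omega,X)$ satisfies*

$$\mathbb E\big(\mathbb E[F\mid\mathcal G_j]-\mathbb E[F\mid\mathcal G_{j-1}]\big)^2\le\rho_j^2\,\mathbb E\big(\mathbb E[F\mid\mathcal F_j]-\mathbb E[F\mid\mathcal F_{j-1}]\big)^2. \tag{5}$$

**Lemma 2 (Information comparison).** *Suppose Assumption 1 holds, and take an admissible probe. Let $Y_j=\alpha_jg_j$ for constants $0<\alpha_j\le\sqrt{1-\gamma}$. Let $Z$ be a fixed convex combination of the vectors $\mathbb E[X\mid\mathcal G_i]$, $0\le i\le n$. Then*

$$\sum_j\mathbb Eu_j^2\le\sum_j\mathbb Et_j^2+\frac C\gamma\sum_j\mathbb E\big[t_j^4+(1-w_j)^2\big]+B\,\mathbb E\|Y-Z\|_1. \tag{6}$$

The third lemma applies (6) to an average that is contracted toward $\mathbb E[X\mid\omega]$, by a factor $b$ during the first $k$ steps and by $b'$ afterwards.

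**Lemma 3 (Two-scale inequality).** *There are absolute constants $\varepsilon_0,C_1>0$ for which the following holds under Assumption 1. Let $0\le k<n$ and $0<b'\le b\le1$, with $8Bb\le\varepsilon_0$. Put $\varepsilon_j=8Bb$ for $1\le j\le k$ and $\varepsilon_j=8Bb'$ for $j>k$. Then*

$$\begin{aligned}(n-k)J_k+\sum_j\mathbb E(u_j^2-\varepsilon_j^2)_+\le{}&C_1\Big(\frac{kJ_0}{b^2}+\frac{(n-k)J_0}{b'^2}+\sum_j\mathbb E\min(|u_j|,\varepsilon_j)^4\Big)\\&+\frac{b^2}{2b'^2}(n-k)J_k .\end{aligned} \tag{7}$$

The remaining difficulty is the fourth-order term. Bounding it by a multiple of $\sum_jJ_{j-1}$ would lose a logarithm. Instead, we control it by a second use of (7).

**Proof of Theorem 1.** Let $\bar\varepsilon\le\varepsilon_0$ be a small absolute constant, chosen below. Put

$$b_*=\min\Big(1,\frac{\bar\varepsilon}{8B}\Big),\qquad\varepsilon=8Bb_*\le\bar\varepsilon,\qquad \Theta=\frac{nJ_0}{b_*^2},$$

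$$M=\max_{0\le k<n}(n-k)J_k,\qquad \mathcal E=\sum_j\mathbb E\min(|u_j|,\varepsilon)^4 .$$

*Step 1: equal scales.* Apply (7) with $b=b'=b_*$ and maximize over $k$. This gives

$$M\le2C_1(\Theta+\mathcal E). \tag{8}$$

*Step 2: unequal scales.* For $\tau\in(0,1]$, let $k=n-\lfloor\tau n\rfloor$. Since $n-k+1>\tau n$,

$$\sum_{j\le k}\mathbb Eu_j^2\le\frac{kM}{n-k+1}\le\frac M\tau .$$

If $k<n$, then (7) with $b=\sqrt\tau\,b_*$ and $b'=\tau b_*$ gives

$$\sum_{j>k}\mathbb E(u_j^2-\tau^2\varepsilon^2)_+\le C_1\Big(\frac{2\Theta}{\tau}+\mathcal E\Big)+\frac M{2\tau}.$$

If $k=n$, this sum is empty. Adding the two bounds and using (8), we obtain

$$\sum_j\mathbb E(u_j^2-\tau^2\varepsilon^2)_+\le\frac{5C_1}{\tau}(\Theta+\mathcal E). \tag{9}$$

*Step 3: absorbing the error.* For every real $u$,

$$\min(|u|,\varepsilon)^4\le4\varepsilon^2\int_0^1(u^2-\tau^2\varepsilon^2)_+\,\tau\,d\tau .$$

Indeed, equality holds for $|u|\le\varepsilon$, and the right side increases with $|u|$. Thus (9) yields $\mathcal E\le20C_1\varepsilon^2(\Theta+\mathcal E)$. Choose $\bar\varepsilon$ so that $20C_1\bar\varepsilon^2\le1/2$. Then

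$$\mathcal E\le40C_1\varepsilon^2\Theta\le\min(\Theta,\;CB^2nJ_0). \tag{10}$$

By (8), $M\le4C_1\Theta\le C(1+B^2)\,nJ_0$. This proves the theorem when $B$ exceeds any fixed positive constant.

*Step 4: the sharp constant.* Now let $B$ be smaller than a suitable absolute constant. Then $b_*=1$ and $|u_j|\le B/2\le\varepsilon$, so (10) gives

$$\sum_j\mathbb Eu_j^4\le CB^2nJ_0. \tag{11}$$

Fix $k$ and put $\rho=1-4B$. Use the probe with

$$\gamma=B,\qquad\rho_j^2=\begin{cases}(1-\sqrt B)\rho^2,&j\le k,\\ \rho^2,&j>k,\end{cases}\qquad t_j=\frac{\mathbb E[u_j\mid\mathcal G_{j-1}]}{\rho_j},\qquad w_j=v_j .$$

Here $\rho_j\ge1/2$, $|t_j|\le B$ and $1-w_j\le B^2/4$. The absolute value of (3) is at most $B/2+\rho(1+3B)\le1$, so the probe is admissible. By (4), $\mathbb E[X_j\mid\mathcal G_n]=\rho_jg_j$. We may therefore take $Y=Z=\mathbb E[X\mid\mathcal G_n]$ in Lemma 2.

Summing (5) for $F=u_j$ and using (2), we get

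$$\mathbb Et_j^2\le J_{j-1}+(\rho_j^{-2}-1)J_0-\mathbf 1_{\{j>k\}}\sqrt B\,(J_k-J_0).$$

By Jensen's inequality and (11), the fourth-order term in (6) is at most $CBnJ_0$. The terms $J_{j-1}$ cancel from the two sides of (6), leaving

$$\sqrt B\,(n-k)(J_k-J_0)\le\sum_j(\rho_j^{-2}-1)J_0+CBnJ_0\le\big(\sqrt B\,k+CBn\big)J_0 .$$

Hence $(n-k)J_k\le(1+C\sqrt B)\,nJ_0$. ∎

### 3.4 Other Theoretical Perspectives

**Connection to SGLD.** Suppose that the law of an SGLD iterate is within total variation distance $\delta$ of the posterior, on average over $X$. The quantity $1-J_k$ is the least squared error of a $[-1,1]$-valued prediction of $X_i$. Replacing the posterior by the iterate changes it by at most $4\delta$. Therefore

$$J_k^{\rm SGLD}\le K(B)\frac n{n-k}\big(J_0^{\rm SGLD}+8\delta\big).$$

**Connection to Differential Privacy.** Assumption 1 holds for the exponential mechanism with an additive bounded score and for the Laplace mechanism on linear queries. It is preserved by adaptive composition with all outputs released, because log-densities add, as do the values of $B$. In particular, it covers an ensemble of $L$ independent posterior samples with $LB$ in place of $B$. Theorem 1 bounds interference for all these mechanisms.

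**A View from Generalization.** When almost every membership is known, the following version of the argument of Aminian et al. (2021) takes over from Theorem 1.

**Property 1 (Leave-one-out bound).** *For the posterior (1), $J_k\le J_{n-1}\le\frac B4\sqrt{J_0}$.*

*Proof.* For $k=n-1$, Bayes' rule gives $U=\tanh(s/2)$. Here $s=h(X_{-i})-l(z_i,\theta)$ is the measure score of Wu et al., and $h$ is a log-ratio of normalizers. We have $U^2\le Us/2$ and $\mathbb E[Uh]=\mathbb E[X_ih]=0$. Since also $\mathbb EU=0$,

$$\mathbb EU^2\le\tfrac12\,\mathbb E\big[X_i\big(\tfrac B2-l(z_i,\theta)\big)\big]\le\tfrac B4\,\mathbb E\big|\mathbb E[X_i\mid\theta]\big|\le\tfrac B4\sqrt{J_0}.\qquad∎$$

Combining the two bounds, every posterior with loss in $[0,B]$ satisfies

$$J_k\le\min\Big\{K(B)\frac n{n-k}J_0,\ \frac B4\sqrt{J_0}\Big\}. \tag{12}$$

## 4 Evaluation

We evaluate the bounds analytically, on models whose leakage can be estimated by hand.

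### 4.1 A Model That Attains the Bound

**Theorem 2 (Tightness).** *For every $B>0$, $n\ge1$ and $T\ge2$, there is a one-parameter posterior with loss in $[0,B]$ such that $nJ_0\le1$ and, for all $k<n$,*

$$(n-k)J_k\ge1-\frac6{T^2}-\frac{8T\sqrt n}{B(n-k)}. \tag{13}$$

*Proof.* Let $\theta\in[-B/2,B/2]$ and $l(z_i,\theta)=B/2-\theta$. Put $H=T\sqrt n$, and take the prior density proportional to $\exp(-n\theta/2-H\theta^2/(2B))$. Write $N=\sum_iX_i$. Given $X$, the variable $\hat N=2H\theta/B$ has the law $\mathcal N(N,v)$ conditioned on $[-H,H]$, where $v=4H/B$.

By symmetry, $\mathbb E[X_i\mid\theta]=\mathbb E[N\mid\theta]/n$. Hence $J_0\le\mathbb EN^2/n^2=1/n$.

Let $N^*$ be the point of $[-H,H]$ nearest to $N$. Then

$$\mathbb E[(\hat N-N^*)^2\mid X]\le\mathbb E[(\hat N-N^*)(\hat N-N)\mid X]\le v .$$

The first inequality holds pointwise and the second follows by integration by parts. Thus $\mathbb E[(\hat N-N)^2\mid X]\le2v+2(|N|-H)_+^2$.

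Let $r=n-k$, and write $N=N_S+N'$, where $N'$ is the sum of the $r$ unknown signs. The event $|N_S|\le H/2$ has probability at least $1-4/T^2$. On it,

$$(|N|-H)_+\le(|N'|-H/2)_+\le N'^2/(2H).$$

Since $\mathbb EN'^4\le3r^2$, the estimator $\hat N-N_S$ of $N'$ has mean-square error at most $2v+2r/T^2$ conditionally on any such $X_S$. The conditional mean does at least as well. By symmetry,

$$r^2J_k=\mathbb E\big(\mathbb E[N'\mid\theta,X_S]\big)^2\ge(1-4/T^2)\,\big(r-2v-2r/T^2\big)_+ ,$$

which implies (13). ∎

Fix $B$. If $(n-k)/\sqrt n\to\infty$ and $T\to\infty$ slowly enough, then

$$J_k\ge(1-o(1))\frac n{n-k}J_0 .$$

So the leading constant of Theorem 1 is optimal as $B\to0$, at every fixed fraction $k/n$.

Next take $T=4$ and $n$ large. Then (13) gives $(n-k)J_k\ge1/8$ whenever $n-k\ge64\sqrt n/B$. Monotonicity of $J_k$ now yields, for all $k$ simultaneously,

$$J_k\ge\frac18\min\Big\{\frac1{n-k},\frac B{128\sqrt n}\Big\}\ge\frac18\min\Big\{\frac n{n-k}J_0,\frac B{128}\sqrt{J_0}\Big\}.$$

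A single model thus matches both branches of (12), up to factors depending only on $B$.

### 4.2 Discussions

**Privacy Alone Is Not Enough.** Release $\theta_i=\xi\eta_iX_i$ for all $i$. Here $\xi$ is one hidden fair sign, and the $\eta_i$ are independent signs with mean $\beta=\tanh(B/2)$. This is a post-processing of randomized response, so it is $B$-differentially private. Symmetry gives $J_0=0$. However, $\mathbb E[X_i\mid\theta,X_j]=\beta^2\theta_i\theta_jX_j$, so $J_1=\beta^4>0$.

**The Loss Must Be Bounded.** No constant independent of $B$ can replace $K(B)$. Let $n$ be even and $Q=\lceil2^{0.6n}\rceil$. Draw public weights $q_i$ independently and uniformly from $\{1,\dots,Q\}$, and release $\sum_iq_im_i$. Two distinct membership vectors give the same sum with probability at most $1/Q$. Half of the bits therefore determine the rest, except with probability at most $2^{n/2}/Q$. Hence $\mathbb E_qJ_{n/2}\to1$.

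On the other hand, $nJ_0=\mathbb E\langle X,X'\rangle$, where $X'$ is uniform in the class of vectors with the same sum as $X$. There are at most $2nQ$ classes. With probability at least $1-1/n$, the class of $X$ thus has at least $2^n/(2n^2Q)$ elements. By Hoeffding's inequality, the expected number of its elements $x'$ with $\langle X,x'\rangle\ge n^{2/3}$ is at most $1+2^ne^{-n^{1/3}/2}/Q$. It follows that

$$\mathbb E_qJ_0\le n^{-1/3}+n^{-1}+2n^2\big(Q2^{-n}+e^{-n^{1/3}/2}\big)\to0 .$$

So $J_{n/2}/J_0\to\infty$ for suitable weights. This learner is the total variation limit, as $\beta\to\infty$, of posteriors on $\{0,\dots,nQ\}$ with prior proportional to $e^{-\beta\theta^2}$ and losses $2\beta q_i(nQ-\theta)$. The ratio is therefore unbounded over posteriors too.

**Scope.** Our results concern balanced sampling from a known pool. They compare Bayes-optimal attackers and average over targets. They do not protect each record separately, and the failure of one particular attack does not show that $J_0$ is small.

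## 5 Conclusions

For posterior sampling with a bounded loss, knowing a fraction $p$ of the memberships increases mean-square leakage by at most $K(B)/(1-p)$. The dependence on $p$ is optimal, and $K(B)\to1$ as $B\to0$. A large gap between informed and uninformed attackers can thus arise only when almost all memberships are known. The optimal growth of $K(B)$ remains open: it is unbounded and at most quadratic. We also do not know whether a similar law holds for SGLD before it mixes.## Appendix

### A. Proof of Lemma 1

Put $\mathcal H_j=\mathcal F_j\vee\mathcal G_j$. Averaging (3) over $g_j$ gives $\mathbb E[X_j\mid\mathcal H_{j-1}]=u_j$, so $(\omega,X)$ has its original law.

The law of $g_j$ given $\mathcal H_{j-1}$ depends only on $\mathcal G_{j-1}$. Hence

$$\mathbb E[\zeta\mid\mathcal G_j]=\mathbb E[\zeta\mid\mathcal G_{j-1}]\quad\text{for every bounded $\mathcal H_{j-1}$-measurable }\zeta. \tag{14}$$

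Conditioning (3) on $\mathcal G_j$ proves (4) for $i=j$, and (14) extends it to $i>j$.

Since $X_j$ takes two values, we can write

$$F=\mathbb E[F\mid\omega]+\sum_jh_j(X_j-u_j),$$

with $h_j$ measurable with respect to $\mathcal F_{j-1}$. The terms after the $j$th have conditional mean zero given $\mathcal H_j$, and (14) applies to those before it. Thus

$$\mathbb E[F\mid\mathcal G_j]-\mathbb E[F\mid\mathcal G_{j-1}]=\frac{\rho_j}{w_j}\,\mathbb E\big[h_j(1-u_j^2)\mid\mathcal G_{j-1}\big]\,(g_j-t_j).$$

By Cauchy–Schwarz, the second moment of this expression given $\mathcal G_{j-1}$ is at most

$$\rho_j^2\,\frac{v_j}{w_j}\,\mathbb E\big[h_j^2(1-u_j^2)\mid\mathcal G_{j-1}\big].$$

Now $v_j\le w_j$ and $\mathbb E[h_j^2(1-u_j^2)]=\mathbb E[h_j^2(X_j-u_j)^2]$, which gives (5). ∎

### B. Proof of Lemma 2

*The cost of one step.* Let $d=(1-\gamma)^{-1/2}$. Let $\nu$ put mass $\gamma$ at $0$ and mass $(1-\gamma)/2$ at each of $\pm d$. Given $t^2\le\gamma/8$ and $1-\gamma/8\le w\le1$, put

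$$\mu=w+t^2,\qquad p=(1-\gamma)\mu,\qquad\beta=td/\mu .$$

Then $|\mu-1|\le\gamma/8$, $p\in(0,1)$ and $|\beta|\le1/2$. Let $\nu_{t,w}$ be the law on $\{0,\pm d\}$ that is nonzero with probability $p$ and whose sign then has mean $\beta$. It has mean $t$ and variance $w$.

Apply the chain rule to the indicator of being nonzero and to the sign. The first relative entropy is at most the corresponding $\chi^2$ divergence. The relative entropy of the sign is at most $(\beta^2+\beta^4)/2$. Since $p\beta^2=t^2/\mu$ and $|\mu-1|\le t^2+1-w$,

$$2\,\mathrm{KL}(\nu_{t,w}\|\nu)\le\frac{2(\mu-1)^2}\gamma+\frac{t^2}\mu+\beta^4\le t^2+\frac C\gamma\big(t^4+(1-w)^2\big). \tag{15}$$

*The comparison.* Condition on the random order. Let $\bar f$ be the marginal density of $\theta$, and put $\psi(\theta,y)=\log(f(\theta\mid y)/\bar f(\theta))$. Assumption 1 gives $|\psi|\le nB$.

For every $y$, the function $e^{\psi(\cdot,y)}$ has mean one under $\bar f$. So $e^{\psi(\theta,Y)}$ has mean one if $g$ is drawn from $\nu^{\otimes n}$ independently of $\theta$. The variational formula for relative entropy and the chain rule give

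$$\mathbb E\psi(\theta,Y)\le\sum_j\mathbb E\,\mathrm{KL}(\nu_{t_j,w_j}\|\nu).$$

By the Lipschitz bound and conditional Jensen's inequality,

$$\mathbb E\psi(\theta,Y)+\frac B2\,\mathbb E\|Y-Z\|_1\ge\mathbb E\psi(\theta,Z)\ge\mathbb E\psi(\theta,X)=I(\theta;X).$$

Finally, $I(\theta;X)\ge\frac12\sum_j\mathbb Eu_j^2$ by the chain rule and Pinsker's inequality. Combining these bounds with (15) and averaging over the order proves (6). ∎

### C. Proof of Lemma 3

*The probe.* Take $\gamma=1/2$ and

$$(b_j,\rho_j,\kappa_j)=\begin{cases}(b,\ 1/16,\ 0),&j\le k,\\ (b',\ 1/4,\ k),&j>k.\end{cases}$$

Thus $\varepsilon_j=8Bb_j$. Let $\chi_j$ be the projection onto $[-\varepsilon_j,\varepsilon_j]$, and put

$$c_j=\chi_j(u_j),\qquad r_j=u_j-c_j,\qquad R_j=(u_j^2-\varepsilon_j^2)_+ .$$

Then

$$R_j=u_j^2-c_j^2=2\varepsilon_j|r_j|+r_j^2. \tag{16}$$

Write $D_jF=\mathbb E[F\mid\mathcal G_{j-1}]-\mathbb E[F\mid\mathcal G_{\kappa_j}]$, and define

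$$e_j=a_j+b\big(\mathbb E[u_j\mid\mathcal G_{\kappa_j}]-a_j\big),$$

$$t_j=\frac{D_jc_j+\chi_j(e_j/b_j)}{\rho_j},\qquad w_j=1-\mathbb E[c_j^2\mid\mathcal G_{j-1}].$$

These definitions involve only the first $j-1$ steps.

If $\varepsilon_0\le1/200$, then $|t_j|\le48\varepsilon_j\le1/4$ and $w_j\ge\max(v_j,15/16)$. Also $|g_j-t_j|/w_j\le2$, so (3) has absolute value at most $|u_j|+(1-u_j^2)/2\le1$. The probe is therefore admissible. We apply Lemma 2 with

$$Y_j=b_j\rho_jg_j,\qquad Z=(1-b)\,\mathbb E[X\mid\mathcal G_0]+(b-b')\,\mathbb E[X\mid\mathcal G_k]+b'\,\mathbb E[X\mid\mathcal G_n].$$

*The distance term.* In both blocks,

$$Z_j=e_j+b_j\big(\mathbb E[X_j\mid\mathcal G_j]-\mathbb E[u_j\mid\mathcal G_{\kappa_j}]\big).$$

Using (4) and $w_j-v_j=\mathbb E[R_j\mid\mathcal G_{j-1}]$, we find

$$\frac{Z_j-Y_j}{b_j}=\frac{e_j}{b_j}-\chi_j\Big(\frac{e_j}{b_j}\Big)+D_jr_j-\rho_j\,\mathbb E[R_j\mid\mathcal G_{j-1}]\,\frac{g_j-t_j}{w_j}.$$

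For every $x$, we have $|x-\chi_j(x)|\le x^2/(4\varepsilon_j)$. By (16), $\mathbb E|D_jr_j|\le2\,\mathbb E|r_j|\le\mathbb ER_j/\varepsilon_j$. The last term has expected absolute value at most $\mathbb ER_j/2\le\mathbb ER_j/\varepsilon_j$. Since $Bb_j/\varepsilon_j=1/8$,

$$B\,\mathbb E|Z_j-Y_j|\le\frac{\mathbb Ee_j^2}{32\,b_j^2}+\frac14\,\mathbb ER_j. \tag{17}$$

*The quadratic term.* The variable $D_jc_j$ has mean zero given $\mathcal G_{\kappa_j}$, whereas $e_j$ is $\mathcal G_{\kappa_j}$-measurable. So the two summands of $t_j$ are orthogonal. Sum (5) for $F=c_j$ over the steps $\kappa_j<i<j$, on which $\rho_i=\rho_j$. This gives

$$\mathbb Et_j^2\le\mathbb Ec_j^2-A_j+\frac{\mathbb Ee_j^2}{\rho_j^2b_j^2},\qquad A_j=\mathbb E\big(\mathbb E[c_j\mid\mathcal F_{\kappa_j}]\big)^2. \tag{18}$$

*The fourth-order term.* Jensen's inequality and $\chi_j(x)^4\le\varepsilon_j^2x^2$ give

$$\mathbb E\big[t_j^4+(1-w_j)^2\big]\le C\,\mathbb Ec_j^4+C\varepsilon_0^2\,\mathbb Ee_j^2/b_j^2. \tag{19}$$

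*Conclusion.* Insert (17)–(19) into (6), and cancel $\sum_j\mathbb Ec_j^2$ using (16). For a sufficiently small absolute $\varepsilon_0$,

$$\sum_j\Big(\frac34\,\mathbb ER_j+A_j\Big)\le\sum_j(\rho_j^{-2}+1)\frac{\mathbb Ee_j^2}{b_j^2}+C\sum_j\mathbb Ec_j^4. \tag{20}$$

For $j\le k$, we have $\mathbb Ee_j^2=J_0$. For $j>k$, equations (2), (5) and (16) give

$$\mathbb Ee_j^2\le J_0+\frac{b^2}{256}J_k,\qquad J_k\le2A_j+2\,\mathbb Er_j^2\le2A_j+2\,\mathbb ER_j .$$

The left side of (20) is therefore at least $\frac14\sum_j\mathbb ER_j+\frac14(n-k)J_k$. Its right side is at most

$$\frac{257\,kJ_0}{b^2}+\frac{17(n-k)J_0}{b'^2}+\frac{17\,b^2}{256\,b'^2}(n-k)J_k+C\sum_j\mathbb Ec_j^4 .$$

Multiplying by $4$ proves (7), because $68/256<1/2$. ∎

## References

Aminian, G.; Bu, Y.; Toni, L.; Rodrigues, M.; and Wornell, G. 2021. An exact characterization of the generalization error for the Gibbs algorithm. *NeurIPS*.

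Bassily, R.; Groce, A.; Katz, J.; and Smith, A. 2013. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. *FOCS*.

Bhaskar, R.; Bhowmick, A.; Goyal, V.; Laxman, S.; and Thakurta, A. 2011. Noiseless database privacy. *ASIACRYPT*.

Borell, C. 2000. Diffusion equations and geometric inequalities. *Potential Analysis* 12.

Bu, Y.; Zou, S.; and Veeravalli, V. 2020. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory* 1.

Chow, C. K. 1961. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*.

Cordero-Erausquin, D.; Fradelizi, M.; and Maurey, B. 2004. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.

Heller, G., and Fetaya, E. 2021. Can stochastic gradient Langevin dynamics provide differential privacy for deep learning? arXiv:2110.05057.

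Keinan, A.; Shenfeld, M.; and Ligett, K. 2025. How well can differential privacy be audited in one run? arXiv:2503.07199.

Lehec, J. 2013. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

Lowy, A.; Li, Z.; Liu, J.; Koike-Akino, T.; Parsons, K.; and Wang, Y. 2024. Why does differential privacy with large ε defend against practical membership inference attacks? arXiv:2402.09540.

McSherry, F., and Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.

Sablayrolles, A.; Douze, M.; Schmid, C.; Ollivier, Y.; and Jégou, H. 2019. White-box vs black-box: Bayes optimal strategies for membership inference. *ICML*.

Shokri, R.; Stronati, M.; Song, C.; and Shmatikov, V. 2017. Membership inference attacks against machine learning models. *IEEE S&P*.

Steinke, T.; Nasr, M.; and Jagielski, M. 2023. Privacy auditing with one (1) training run. *NeurIPS*.

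Swanberg, M.; Annamalai, M. S. M. S.; Hayes, J.; Balle, B.; and Smith, A. 2025. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158.

Wang, Y.-X.; Fienberg, S.; and Smola, A. 2015. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*.

Welling, M., and Teh, Y. W. 2011. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.

Wu, B.; Chen, C.; Zhao, S.; Chen, C.; Yao, Y.; Sun, G.; Wang, L.; Zhang, X.; and Zhou, J. 2019. Characterizing membership privacy in stochastic gradient Langevin dynamics. arXiv preprint, October 2019.

Zhou, R., and Liu, F. 2026. On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573.
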